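# On the convergence of the projection pursuit Monge map: counterexamples and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the main theorem of Meng, Ke, Zhang, Zhang, Zhong and Ma on the projection pursuit Monge map (PPMM). That theorem asserts that $K\ge Cd$ iterations recover the optimal transport map in $\mathbb R^d$, and its cost, as the sample size grows. We cannot give a simpler proof at full strength, because the statement is false. For an explicit pair of planar Gaussians, PPMM reaches the target law through a map that is not optimal. For a second pair, it stays away from the target law, uniformly in $K$. Both pairs satisfy all the hypotheses. We then give a short proof of the asserted conclusion for the quadratic cost, with $C=1$, under an additional assumption. For well-conditioned Gaussian targets, we also show that the error in law decays like $e^{-cK/d}$.

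## 1 Introduction

An optimal transport map (OTM) is expensive to compute in high dimension, whereas on the line it only requires sorting. Projection-based methods therefore compose many one-dimensional maps. Pitié, Kokaram and Dahyot [11] draw the directions at random. Meng et al. [10] choose them by sliced average variance estimation (SAVE) [3], and call the result PPMM. Their main result [10, Theorem 3] states that PPMM converges to the OTM with a number of iterations proportional to the dimension. It has been quoted as established, for example in [1]. We know of no other proof of it, and no earlier refutation.

Work on related schemes suggests caution. For a standard Gaussian target, convergence in law follows from the decay of relative entropy [11], an idea already present in projection pursuit density approximation [6]. Thurin, Boyer and Nadjahi [14] obtain rates for Gaussian laws with random directions and decreasing step sizes. These results concern the law, not the map. The closest work to ours is that of Cozzi and Santambrogio [4], who show that the continuous-time sliced-Wasserstein flow need not produce the OTM. Their obstruction is that a product of symmetric matrices need not be symmetric. Kim and Milman [7] and Tanana [13] used the same obstruction for the heat flow. We borrow it for our first example.

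**An illustrative example.** Let $p_X=\mathcal N(0,A)$ and $p_Y=\mathcal N(0,B)$, where
$$
A=\begin{pmatrix}20&8\\8&11\end{pmatrix},\qquad B=\begin{pmatrix}5&2\\2&8\end{pmatrix}.
$$
As Section 2 explains, SAVE selects the solution of $A\theta=\rho B\theta$ with the largest $|\log\rho|$. Here the two ratios $\rho$ are $4$ and $13/12$, and $Ae_1=4Be_1$. The first step therefore halves the first coordinate, giving the covariance
$$
A_1=\begin{pmatrix}5&4\\4&11\end{pmatrix}.
$$
The orthogonal vectors $(1,2)$ and $(2,-1)$ are eigenvectors of $A_1$, with eigenvalues $13$ and $3$, and of $B$, with eigenvalues $9$ and $4$. Since $13/9>4/3$, the second step scales $(1,2)$ by $3/\sqrt{13}$, and the third scales $(2,-1)$ by $2/\sqrt3$. The law is now exactly $p_Y$.

The last two steps compose to a symmetric matrix $S$ with $S_{12}=\frac25(3/\sqrt{13}-2/\sqrt3)\ne0$. The whole map $T=S\,\mathrm{diag}(1/2,1)$ is thus not symmetric. By Brenier's theorem, its cost is strictly larger than the optimal one. Explicitly,
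$$
E|TX-X|^2=44-\tfrac{36}{5}(\sqrt{13}+\sqrt3)\approx5.569,\qquad
W_2^2=44-2\sqrt{220+24\sqrt{39}}\approx5.535 .
$$
By Lemma 1, the sample algorithm converges to $T$ for every $K\ge3$. By Lemma 4, the pair satisfies the hypotheses of [10]. Hence no constant $C$ makes the theorem true.

**Our contributions.** First, we show that the theorem also fails when it is read as mere convergence in law (Theorem 3). Second, we prove corrected versions: exact recovery of the OTM in at most $d$ steps when the two laws share suitable axes (Theorem 4), and a rate for Gaussian laws (Theorem 5). We also give short direct arguments for the two preliminary results of [10], the first in full and the second in fixed dimension. No result of [10] is used in any proof.

## 2 Problem setup and methodology

**Optimal transport map and Wasserstein distance.** Let $X,Y\in\mathbb R^d$ be independent and centered, with densities $p_X,p_Y$, finite moments of all orders, and covariances $A,B$. We observe i.i.d. samples $\mathbf X,\mathbf Y\in\mathbb R^{n\times d}$ with rows $x_i,y_i$. Write $|\cdot|$ for the Euclidean norm, $W_p$ for the Wasserstein distance and $\phi^*$ for the OTM. For an array $\mathbf U$ with rows $u_i$, put
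$$\|\mathbf U\|_{n,p}=\Big(\frac1n\sum_{i=1}^n|u_i|^p\Big)^{1/p}.$$
Maps act on arrays row by row. We use four classical facts.

- **(F1)** The empirical law of an i.i.d. sample with finite $p$th moment converges almost surely in $W_p$ to the true law. This is the strong law combined with [15, Theorem 6.9].
- **(F2)** On the line, the monotone coupling attains $W_p$ for every $p\ge1$ [12, Chapter 2].
- **(F3)** For $p=2$, the OTM is unique almost everywhere and is the gradient of a convex function [2].
- **(F4)** If $B$ is positive definite with condition number $\kappa$ and $|\theta|=1$, then $(\theta^\top B\theta)(\theta^\top B^{-1}\theta)\le1+\eta$, where $\eta=(\kappa-1)^2/(4\kappa)$. This is Kantorovich's inequality [5].

**Projection pursuit Monge map algorithm.** Algorithms 1 and 2 of [10] start from $\mathbf X^{[0]}=\mathbf X$ and repeat the following steps.

1. Compute the pooled sample covariance $\widehat\Sigma$ of $\mathbf X^{[k]}$ and $\mathbf Y$, and the sample covariances $\widehat\Sigma_1,\widehat\Sigma_2$ of $\mathbf X^{[k]}\widehat\Sigma^{-1/2}$ and $\mathbf Y\widehat\Sigma^{-1/2}$.
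2. Take a leading unit eigenvector $\widehat\xi$ of $\frac14\{(\widehat\Sigma_1-I)^2+(\widehat\Sigma_2-I)^2\}$. Let $\widehat\theta$ be the unit vector along $\widehat\Sigma^{-1/2}\widehat\xi$.
3. Form $\mathbf X^{[k+1]}$ by replacing the $\widehat\theta$-component of each row of $\mathbf X^{[k]}$ with the entry of $\mathbf Y\widehat\theta$ of the same rank.

The estimated distance after $K$ iterations is $\widehat W_p^{(K)}=\|\mathbf X^{[K]}-\mathbf X\|_{n,p}$.

**The selected direction.** The population versions of these matrices are
$$
\Sigma=\tfrac12(A+B),\qquad \Sigma_1=\Sigma^{-1/2}A\Sigma^{-1/2},\qquad \Sigma_2=2I-\Sigma_1,\qquad \Sigma_{\rm SAVE}=\tfrac12(\Sigma_1-I)^2 .
$$
Call the eigenvalues $\rho_1,\dots,\rho_d$ of $B^{-1}A$ the *ratios* of $(A,B)$. If $A\theta=\rho B\theta$, then $A\theta=\frac{2\rho}{1+\rho}\Sigma\theta$. So $\Sigma^{1/2}\theta$ is an eigenvector of $\Sigma_{\rm SAVE}$ with eigenvalue
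$$
\frac12\Big(\frac{\rho-1}{\rho+1}\Big)^2=\frac12\tanh^2\Big(\frac{\log\rho}{2}\Big). \tag{1}
$$
SAVE therefore selects the ratio with the largest $|\log\rho|$. We call $(A,B)$ *simple* if the largest eigenvalue of $\Sigma_{\rm SAVE}$ is simple. The selected unit vector $\theta$ is then unique up to sign.

**The population iteration.** Put $T_0=\mathrm{id}$. If $T_k(X)$ has law $p_Y$, put $T_{k+1}=T_k$. Otherwise, suppose that $(\operatorname{Var}T_k(X),B)$ is simple with direction $\theta$, and that a nondecreasing $f$ sends $\theta^\top T_k(X)$ to the law of $\theta^\top Y$. Then put
$$
T_{k+1}=T_k+\{f(\theta^\top T_k)-\theta^\top T_k\}\,\theta .
$$
In all other cases $T_{k+1}$ is left undefined. Each $T_k(X)$ is centered and has all moments.

For Gaussian laws the iteration is linear. If $A_k=\operatorname{Var}T_k(X)$, and the selected direction satisfies $A_k\theta_k=t_k^2B\theta_k$ with $t_k>0$, then
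$$
M_k=I+(t_k^{-1}-1)\theta_k\theta_k^\top,\qquad T_{k+1}=M_kT_k,\qquad A_{k+1}=M_kA_kM_k. \tag{2}
$$

## 3 Theoretical results

**Exclusiveness of SAVE.** Let $Z$ have a density, mean zero and identity covariance, and let $R$ be a real response. The central subspace $\mathcal S_{R|Z}$, assumed to exist, is the smallest subspace whose orthogonal projection $P$ makes $R$ and $Z$ independent given $PZ$. Let $\mathcal S_{\rm SAVE}$ be the column space of $E[\{\operatorname{Var}(Z|R)-I\}^2]$.

**Assumption 1.** For all $u\perp\mathcal S_{R|Z}$ and all nonzero $v\in\mathcal S_{R|Z}$:

- (a) $E(u^\top Z|PZ)$ is linear in $Z$;
- (b) $\operatorname{Var}(u^\top Z|PZ)$ is constant;
- (c) $E[\{v^\top(Z-\widetilde Z)\}^2|R,\widetilde R]$ is not almost surely constant, where $(\widetilde Z,\widetilde R)$ is an independent copy of $(Z,R)$.

Two choices of $(Z,R)$ appear in [10]. In the method, $R$ is the source-or-target label and $Z$ is the whitened pooled variable. In the theory, $Z$ is the standardization of $(X+Y)/2$ and $R$ is an unspecified continuous response. Our counterexamples satisfy Assumption 1 in both senses.

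**Theorem 1.** *Under Assumption 1, $\mathcal S_{\rm SAVE}=\mathcal S_{R|Z}$.*

This is [10, Theorem 1], and in substance it is due to Li and Wang [8]. Our proof keeps their conditional moment computation but does not pass through directional regression.

**Consistency of the selected direction.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_{\rm SAVE}$, let $r$ be its rank, and let $\xi$ be a leading unit eigenvector.

**Assumption 2.**

- (a) $E(XY^\top)=0$.
- (b) There are $\beta,\gamma>0$ such that each coordinate $U$ of $X$ or $Y$ satisfies $\Pr(|U|>s)\le\exp\{-(s/\beta)^\gamma\}$ for all $s>0$. The constants may differ between $X$ and $Y$.
- (c) There are $c_l,c_u>0$ with $c_l\le d^{-1/2}\min_{l<r}(\lambda_l-\lambda_{l+1})\le c_u$.

We regard (c) as vacuous if $r\le1$. The further bound on $\lambda_{r+1}$ in [10] is automatic, since $r$ is the rank.

**Theorem 2.** *Under Assumption 2 with $r\ge2$, necessarily $d\le1/(4c_l^2)$. For fixed $p_X,p_Y$ and a suitable sign, the first iteration satisfies $|\widehat\xi-\xi|=O_p(n^{-1/2})$.*

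This gives the rate of [10, Theorem 2] in fixed dimension. With the algorithm's normalization, the gap condition cannot hold with fixed constants as $d\to\infty$. Section 4 considers the other possible normalization.

**Failure of weak convergence.** Theorem 3 of [10] asserts that, under Assumptions 1 and 2, if $K\ge Cd$ with $C$ large enough, then
$$
\widehat W_p^{(K)}\to W_p(p_X,p_Y)\quad\text{and}\quad \mathbf X^{[K]}\to\phi^*(X)\qquad(n\to\infty). \tag{3}
$$
The illustrative example refutes the first limit. It also refutes the second, if that is read as convergence of maps. The weakest reading of the second limit is that the empirical law of $\mathbf X^{[K]}$ tends to $p_Y$. This fails too.

**Theorem 3.** *Fix $d\ge3$, $p\ge1$ and $\varepsilon>0$. There are laws $p_X\neq p_Y$ satisfying Assumptions 1 and 2 such that, almost surely, for every $K\ge0$:*

1. *$\lim_n\widehat W_p^{(K)}\le\varepsilon\,W_p(p_X,p_Y)$;*
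2. *the empirical law of $\mathbf X^{[K]}$ converges weakly to a law with half of its mass outside the support of $p_Y$.*

The proof in [10] passes from decay of the leading SAVE eigenvalue to optimality of the cost. Our examples break this step in two places. In Theorem 3 the eigenvalue tends to zero but the laws stay apart. In the illustrative example the laws agree but the cost is not optimal.

**Corrected convergence results.** The conclusion (3) does hold when the OTM acts coordinatewise and SAVE can detect its axes.

**Assumption 3.** In some orthonormal basis, there are nondecreasing functions $f_1,\dots,f_d$ such that:

- (a) $F(X)=(f_1(X_1),\dots,f_d(X_d))$ has law $p_Y$;
- (b) for $i\ne j$, each of $X_i,f_i(X_i)$ is uncorrelated with each of $X_j,f_j(X_j)$;
- (c) $f_j$ is the identity whenever $\operatorname{Var}f_j(X_j)=\operatorname{Var}X_j$.

The algorithm is not told the basis. The assumption covers all Gaussian pairs with $AB=BA$. Parts (a) and (b) also hold whenever $X$ and $Y$ both have independent coordinates in a common orthonormal basis. Coordinatewise maps play a similar role in the study of slice matching by Li and Moosmüller [9].

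**Theorem 4.** *Let $p=2$. Under Assumptions 2 and 3, for every $K\ge r$, and so for every $K\ge d$, almost surely*
$$
\widehat W_2^{(K)}\to W_2(p_X,p_Y)\quad\text{and}\quad\|\mathbf X^{[K]}-\phi^*(\mathbf X)\|_{n,2}\to0 .
$$

The last theorem shows that exact recovery is exceptional even among Gaussians. It also gives a sense in which order $d$ iterations do suffice. Put
$$
h_k=\frac2d\,\mathrm{KL}\big(\mathcal N(0,A_k)\,\|\,\mathcal N(0,B)\big)=\frac1d\big\{\operatorname{tr}(B^{-1}A_k)-\log\det(B^{-1}A_k)-d\big\}.
$$

**Theorem 5.** *Let $p_X=\mathcal N(0,A)$ and $p_Y=\mathcal N(0,B)$, where $B$ is not a multiple of $I$. For Lebesgue-almost every positive definite $A$ and every $K$, the empirical law of $\mathbf X^{[K]}$ converges almost surely to $\mathcal N(0,A_K)$, and $A_K\ne B$. If moreover $B$ has condition number $\kappa<3+2\sqrt2$, then*
$$
h_K\le h_0\,e^{-cK/d},\qquad c=\frac{1-\eta}{2+2h_0}>0. \tag{4}
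$$

## 4 Extensions

First, letting $d$ grow does not rescue (3). Assumption 2(c) can hold as $d\to\infty$ if $\Sigma_1,\Sigma_2$ are read as the raw covariances of $X,Y$, with $\Sigma_{\rm SAVE}=\frac14\{(\Sigma_1-I)^2+(\Sigma_2-I)^2\}$. Let $d$ be a large power of two. Multiply both vectors of the illustrative example by $d^{1/8}$, append $d-2$ independent standard normal coordinates to each, and apply a normalized Hadamard matrix.

Every coordinate is then normal with bounded variance. The raw SAVE matrix has rank two, with nonzero eigenvalues $\sqrt d\,(\mu_l+o(1))$, where $\mu_1>\mu_2$ are the eigenvalues of the non-diagonal matrix $(A^2+B^2)/4$. So Assumption 2 holds with constants independent of $d$. Assumption 1 persists, because the appended coordinates are standard normal and independent of the label and of the other coordinates. The population iteration never touches the appended coordinates. Hence, for $K=\lceil Cd\rceil$ and $n$ growing fast enough with $d$, the ratio $\widehat W_2^{(K)}/W_2$ tends in probability to a constant larger than one.

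Second, Theorem 4 extends to every $p\ge1$ if cost is measured by $\sum_j|x_j-y_j|^p$ in the basis of Assumption 3. The map $F$ is still optimal, and the proof is the same.

Two questions are not settled here. One is the behavior of PPMM when $K$ grows rapidly with $n$, which is a different hypothesis from $K\ge Cd$. The other is whether a bound like (4) holds for all $\kappa$.

## A Appendix

This appendix contains all the proofs. The illustrative example needs only Lemmas 1 and 4, and Theorem 4 needs only Lemma 1.

### A.1 Proof of Theorem 1

Write $\mathcal S=\mathcal S_{R|Z}$ and $V=\operatorname{Var}(Z|R)-I$. The kernel of $E(V^2)$ is $N=\{v:Vv=0\text{ a.s.}\}$. It suffices to show that $\mathcal S^\perp\subseteq N$ and $N\cap\mathcal S=\{0\}$.

Let $u\perp\mathcal S$. By (a), $E(u^\top Z|PZ)=\alpha^\top Z$ for some $\alpha$. This is a function of $PZ$ and $Z$ has a density, so $\alpha\in\mathcal S$. Therefore
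$$|\alpha|^2=E(\alpha^\top Z\,u^\top Z)=\alpha^\top u=0.$$
By (b), $E\{(u^\top Z)^2|PZ\}=|u|^2$. Polarizing on $\mathcal S^\perp$, and using $\alpha=0$ for the component $PZ$, gives $E(ZZ^\top u|PZ)=u$. Conditional independence now yields $E(u^\top Z|R)=0$ and $E(ZZ^\top u|R)=u$. Thus $u\in N$.

Let $v\in N$. Then $\operatorname{Var}(v^\top Z|R)=|v|^2=\operatorname{Var}(v^\top Z)$, so $E(v^\top Z|R)=0$ by the law of total variance. The conditional expectation in (c) is then the constant $2|v|^2$. Hence $v\in\mathcal S$ forces $v=0$. ∎

### A.2 Proof of Theorem 2

By (1), $c_l\sqrt d\le\lambda_1-\lambda_2\le1/2$, which bounds $d$. Since $\Sigma$ is invertible and $\lambda_1$ is simple, $\widehat\xi$ is locally a smooth function of $1/n$ and the first two sample moments. Its value at their limits is $\xi$. By Chebyshev's inequality, these moments have error $O_p(n^{-1/2})$. ∎

### A.3 Proof of Theorem 3

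We begin with four lemmas. The first reduces the sample algorithm to the population iteration.

**Lemma 1.** *If $T_K$ is defined, then $\|\mathbf X^{[K]}-T_K(\mathbf X)\|_{n,p}\to0$ almost surely for every $p\ge1$. Consequently $\widehat W_p^{(K)}\to(E|T_K(X)-X|^p)^{1/p}$, and the empirical law of $\mathbf X^{[K]}$ tends in $W_p$ to the law of $T_K(X)$.*

*Proof.* The consequences follow from the strong law and (F1). For the first claim we may take $p\ge2$. It is trivial at step $0$. Assume it at step $k$.

Suppose that $T_k(X)$ has law $p_Y$. By (F2), $\|\mathbf X^{[k+1]}-\mathbf X^{[k]}\|_{n,p}$ is the $W_p$ distance between the projected samples. Whatever the direction, this is at most the $W_p$ distance between the empirical laws of $\mathbf X^{[k]}$ and $\mathbf Y$. Both tend to $p_Y$, so the claim holds at step $k+1$.

Otherwise the pair of covariances is simple. The first two sample moments converge, so $\widehat\theta\to\theta$ after a choice of sign, which does not affect the update. Put $\widehat a=\mathbf X^{[k]}\widehat\theta$ and $a=T_k(\mathbf X)\theta$, and let $\widehat b$ be $\mathbf Y\widehat\theta$ rearranged in the order of $\widehat a$. Then
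$$
\mathbf X^{[k+1]}=\mathbf X^{[k]}+(\widehat b-\widehat a)\widehat\theta^\top,\qquad\|\widehat a-a\|_{n,p}\to0 .
$$
It remains to show that $\|\widehat b-f(a)\|_{n,p}\to0$.

The variable $U=\theta^\top T_k(X)$ has no atoms, since $f(U)$ has none. So $f$ is almost surely continuous at $U$. Given $\delta>0$, truncating $f$ and averaging over short intervals gives a bounded, Lipschitz, nondecreasing $g$ with $\|f(U)-g(U)\|_{L^p}<\delta$. Now
$$
\|\widehat b-f(a)\|_{n,p}\le\|\widehat b-g(\widehat a)\|_{n,p}+\|g(\widehat a)-g(a)\|_{n,p}+\|g(a)-f(a)\|_{n,p}.
$$
The vectors $\widehat b$ and $g(\widehat a)$ are ordered alike. By (F2), the first term is the $W_p$ distance between their empirical laws. These tend to the laws of $f(U)$ and $g(U)$, so its limit is less than $\delta$. The second term tends to zero because $g$ is Lipschitz. The third has limit less than $\delta$ by the strong law. Let $\delta\to0$ along a sequence. ∎

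**Lemma 2.** *Let $B$ be positive definite and not a multiple of $I$. For almost every positive definite $A$, all the pairs $(A_k,B)$ in (2) are simple. In particular, $A_k\ne B$ for all $k$.*

*Proof.* If $(A,B)$ is not simple, the characteristic polynomial of $\{(A+B)^{-1}(A-B)\}^2$ has zero discriminant. This discriminant is a nonzero rational function of $A$, so such $A$ form a null set. It therefore suffices to show that preimages of null sets under one step of (2) are null.

Consider
$$
\mathcal M=\{(\theta,t,A):|\theta|=1,\ t>0,\ A=A^\top,\ A\theta=t^2B\theta\}.
$$
This is an affine bundle over $\mathbb S^{d-1}\times(0,\infty)$ with fibers of dimension $d(d-1)/2$. Since $d\ge2$, it is a connected analytic manifold. Its dimension is $d(d+1)/2$, that of the symmetric matrices. Define $\Psi(\theta,t,A)=A'=MAM$, where $M=I+(t^{-1}-1)\theta\theta^\top$.

It is enough to find one point where $d\Psi$ is injective. Indeed, by analyticity $\Psi$ is then a local diffeomorphism off a null set, so its preimages of null sets are null. The smooth projection $(\theta,t,A)\mapsto A$ sends these to null sets.

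Put $b=\theta^\top B\theta$, $w=B\theta-b\theta$ and $H=A'-tB-(1-t)bI$. On $\mathcal M$ we have $A'\theta=tMB\theta=tB\theta+(1-t)b\theta$, that is, $H\theta=0$. Differentiating this identity along a tangent vector $(\dot\theta,\dot t,\dot A)$ in the kernel of $d\Psi$ gives
$$
H\dot\theta=\dot t\,w+2(1-t)(w^\top\dot\theta)\,\theta,\qquad\text{where }\dot\theta\perp\theta,\ w\perp\theta. \tag{5}
$$
Choose $t=2$ and $\theta$ not an eigenvector of $B$, so that $w\ne0$. Adding a multiple of $I-\theta\theta^\top$ to $A$ stays in $\mathcal M$ and adds the same matrix to $H$. We may thus take $H$ positive definite on $\theta^\perp$.

The inner product of (5) with $\theta$ gives $w^\top\dot\theta=0$. The inner product with $\dot\theta$ then gives $\dot\theta=0$. Hence $\dot t=0$, and $M\dot AM=0$ gives $\dot A=0$. ∎

The next lemma adapts the entropy argument of [6, 11] to an anisotropic target.

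**Lemma 3.** *If $\kappa<3+2\sqrt2$, the iteration (2) satisfies (4), and $(t_k-1)^2\le d\,h_k$.*

*Proof.* The hypothesis means that $\eta<1$. Drop the index $k$, and mark the next iterate with a prime. With $\psi(\rho)=\rho-1-\log\rho\ge0$, we have $d\,h=\sum_j\psi(\rho_j)$. Since $\psi(t^2)=(t-1)^2+2\psi(t)$, we get $(t-1)^2\le\psi(t^2)\le d\,h$.

Expanding $MAM$, with $b=\theta^\top B\theta$, gives
$$
A'=A+t(1-t)(\theta\theta^\top B+B\theta\theta^\top)+(1-t)^2b\,\theta\theta^\top,\qquad\det A'=t^{-2}\det A .
$$
Therefore, by (F4),
$$
d\,(h'-h)=-\psi(t^2)+(1-t)^2\big(b\,\theta^\top B^{-1}\theta-1\big)\le-(1-\eta)\psi(t^2). \tag{6}
$$
Let $\ell=|\log t^2|=\max_j|\log\rho_j|$, and choose $m\ge1$ with $\psi(m)=h$. As $\psi(e^{-s})\le\psi(e^s)$ for $s\ge0$, we have $h\le\psi(e^\ell)$, and so $m\le e^\ell$. Hence
$$
\psi(t^2)\ge\psi(e^{-\ell})\ge\psi(1/m)\ge\frac{\psi(m)}m\ge\frac h{2+2h}.
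$$
The third inequality is $(m+1)\log m\ge2(m-1)$, and the fourth follows from $\log m\le m/2$. By (6) the $h_k$ do not increase, so $h_{k+1}\le(1-c/d)h_k$. ∎

Our target is a Gaussian version of Bernstein's classical example of pairwise independence. Let $d\ge3$, let $B$ be diagonal, and let $G\sim\mathcal N(0,B)$. Write $G^+$ for $G$ conditioned on
$$\Omega=\{y:y_1y_2y_d\ge0\}.$$
The support of $G^+$ is $\Omega$. Changing the sign of $y_d$, of $y_1$, or of the whole vector preserves the law of $G$ and exchanges $\Omega$ with its complement, up to a null set. These three symmetries give, respectively,
$$
(G_j^+)_{j<d}\overset{\rm law}=(G_j)_{j<d},\qquad G_d^+\overset{\rm law}=G_d,\qquad E(G^+G^{+\top})=B. \tag{7}
$$

**Lemma 4.** *Let $d\ge2$ and $X\sim\mathcal N(0,A)$. Let $Y$ be independent of $X$, with law $\mathcal N(0,B)$ or that of $G^+$. If the ratios of $(A,B)$ are distinct and larger than one, then Assumption 2 holds, and Assumption 1 holds in both senses.*

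*Proof.* All coordinates are centered normal variables, and $\Pr(|\mathcal N(0,1)|>s)\le e^{-s^2/2}$. This and independence give Assumption 2(a) and (b). By (1), the $\lambda_l$ are distinct and positive, which gives (c).

For Assumption 1 we show that the central subspace is $\mathbb R^d$, which makes (a) and (b) trivial, and then check (c).

Let $R$ be the label. The hypothesis says that $A-B$ is positive definite, so $p_Y/p_X$ tends to zero at infinity. Suppose that $R$ and $Z$ were independent given $PZ$ with $P\ne I$. Then $p_Y/p_X$ would agree almost everywhere with a function constant along all lines in some fixed direction. It would vanish almost everywhere, which is impossible. The expression in (c) takes the values $2v^\top\Sigma_1v$ and $2v^\top\Sigma_2v$ with positive probability. These differ because $A-B$ is positive definite.

For the continuous response, apply a Borel injection $\mathbb R^d\to\mathbb R$ to $Z$, followed by the distribution function of the result. This gives a uniform variable $R$ that determines $Z$ almost surely. As $Z$ has a density, it is not a function of $PZ$ unless $P=I$. The expression in (c) is $\{v^\top(Z-\widetilde Z)\}^2$, which is not constant. ∎

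**Proof of Theorem 3.** Let $B^\circ=\mathrm{diag}(2,1,\dots,1)$ have size $d-1$, and let $\tau>1$. In the nonempty open set $B^\circ\prec A^\circ\prec\tau B^\circ$, choose $A^\circ$ with distinct ratios and outside the null set of Lemma 2. Put
$$
A=\mathrm{diag}(A^\circ,\tau),\qquad B=\mathrm{diag}(B^\circ,1),\qquad X\sim\mathcal N(0,A),\qquad Y\overset{\rm law}=G^+ .
$$
Assumptions 1 and 2 hold by Lemma 4.

First run the population iteration with the Gaussian target $\mathcal N(0,B)$. The largest ratio is $\tau$, so the first direction is $e_d$. After that step the last ratio equals one. By Lemma 2, the upper block always has a simple, hence positive, leading SAVE eigenvalue. So every later step is defined, and its direction is orthogonal to $e_d$.

By (7), $Y$ has covariance $B$ and has the same projection as $G$ along each of these directions. The same linear maps $T_K$ are therefore the population iterates for the target $p_Y$. Each $T_KX$ is a centered nondegenerate Gaussian, so by symmetry it lies outside $\Omega$ with probability $1/2$. Lemma 1 gives the second assertion.

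Now let $\tau\downarrow1$, so that $A\to B$ and $h_0\to0$. Lemma 3 applies with $\kappa=2$. It gives $(t_k-1)^2\le d\,h_0e^{-ck/d}$, where $c\to7/16$. Thus $\sum_k|t_k^{-1}-1|\to0$, and in operator norm
$$
\sup_K\|T_K-I\|\le\exp\Big(\sum_k|t_k^{-1}-1|\Big)-1\to0 .
$$
By Lemma 1, $\sup_K\lim_n\widehat W_p^{(K)}\to0$. On the other hand,
$$
W_p(p_X,p_Y)\ge E\operatorname{dist}(X,\Omega)\to E\operatorname{dist}(G,\Omega)>0 .
$$
Taking $\tau$ close enough to one gives the first assertion. ∎

### A.4 Proof of Theorem 4

Work in the basis of Assumption 3. For $J\subseteq\{1,\dots,d\}$, let $F_J$ apply $f_j$ to the coordinates $j\in J$ and leave the others unchanged. By Assumption 3(a) and (b), both $\operatorname{Var}F_J(X)$ and $B$ are diagonal. Their $j$th ratio is one for $j\in J$, and is the original ratio $\rho_j$ otherwise.

By (1) and Assumption 2(c), the $r$ nonzero values of $|\log\rho_j|$ are distinct. So each of the first $r$ steps selects a new axis $j$ with $\rho_j\ne1$ and turns $F_J$ into $F_{J\cup\{j\}}$. By Assumption 3(c), the remaining $f_j$ are the identity. Hence $T_K=F$ for all $K\ge r$.

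By (F2), $F$ minimizes the cost in each coordinate separately, so it is optimal. By (F3), $F=\phi^*$. Lemma 1 gives both limits. ∎

### A.5 Proof of Theorem 5

By Lemma 2, for almost every $A$, all the $T_K$ are defined and $A_K\ne B$. Lemma 1 identifies the limit law as $\mathcal N(0,A_K)$, and Lemma 3 gives (4). ∎
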